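# On the Approximation Threshold of Multidimensional k-Anonymity with Local Recoding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the anonymity level k affects how well one can approximate the k-anonymous partition that minimizes the largest perimeter of a bounding rectangle. The known bounds, hardness 5/4 and ratio 6d in d dimensions, do not depend on k. Assuming P ≠ NP, we determine the best polynomial-time ratio for fixed k in two settings. In the plane it is exactly 2 for every k ≥ 3, and 2 + ε is achievable when k is part of the input. When d is part of the input, it is Θ(log k). The logarithmic lower bound already holds for n tuples with O(log n) binary attributes.

## 1 Introduction

A table of personal records can expose its subjects even after their names are deleted, because a combination of ordinary attributes may single out one person. Under *k-anonymity* with *local recoding*, the publisher divides the tuples into clusters of at least k. These attributes are then replaced by the minimum bounding rectangle (MBR) of each cluster. Du, Xia, Tao, Zhang and Zhu [6] proposed minimizing the largest perimeter of these rectangles. They showed that a ratio below 5/4 is NP-hard to achieve, and gave an algorithm with ratio 6d for d attributes.

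Neither bound involves k. This may look natural, since the largest cluster *radius* can be approximated within 2 for every k and every metric [1]. However, Table 1 shows that the perimeter behaves differently. Any two of its tuples differ in two attributes, yet all three attributes must be generalized. With k such tuples, the distances remain 2 while k attributes are lost.

| Name | Smoker | Veteran | Homeowner | Published form |
|---|---|---|---|---|
| Ines | 1 | 0 | 0 | [0,1], [0,1], [0,1] |
| Jamal | 0 | 1 | 0 | [0,1], [0,1], [0,1] |
| Kira | 0 | 0 | 1 | [0,1], [0,1], [0,1] |

**Table 1. Three nearby tuples and their generalization.**

Does a larger k, then, make a good table harder to find? We prove that it does not in the plane, and that it does in high dimension.

- **The plane.** For every fixed k we give a polynomial-time algorithm with ratio 2, and for every k ≥ 3 we show that any smaller ratio is NP-hard. This closes the gap between 5/4 and 12. If k is part of the input, the algorithm has ratio 2 + ε for any fixed ε > 0.
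- **Unrestricted dimension.** For every fixed k we give a polynomial-time algorithm with ratio 8 ln k + O(1), whatever d is. For every sufficiently large fixed k, ratio c log k is NP-hard, where c > 0 is an absolute constant.

Section 2 fixes the notation. The lower bounds are in Section 3 and the algorithms in Section 4. Section 5 discusses earlier work and what remains open.

## 2 Problem Definition

A dataset S consists of n ≥ k points with d rational coordinates. Different tuples may occupy the same location. The **size** w(C) of a set C is the sum of the side lengths of its MBR. This is the perimeter up to a factor depending only on d, so ratios are unaffected.

**Definition 1 (k-Anonymous Partition [6]).** A **k-AP** is a partition of S into clusters of at least k points each. Its **MAXSIZE** is the largest size of a cluster.

**Problem 1 (OPT-k-AP [6]).** Find a k-AP of minimum MAXSIZE. We denote this minimum by OPT.

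We use two elementary facts.

**(F1)** Splitting a cluster does not increase MAXSIZE, so we may assume that clusters have at most 2k − 1 points.

**(F2)** Any two points of A are within ℓ₁ distance w(A). Moreover, w(A ∪ B) ≤ w(A) + w(B) + dist(A, B), where dist(A, B) is the least ℓ₁ distance between a point of A and a point of B. Both statements follow by summing over the coordinates.

## 3 Hardness of the Problem

This section proves the following lower bounds.

**Theorem 1.** *For every fixed k ≥ 3, it is NP-hard to distinguish OPT ≤ 1 from OPT ≥ 2 for points of ℤ². Hence, unless P = NP, no polynomial-time algorithm has ratio below 2 in the plane.*

**Theorem 2.** *There is a constant c > 0 such that, for every sufficiently large fixed k, approximating OPT-k-AP within c log k is NP-hard. This holds for points of {0,1}^d with d = O(log n), where the hidden constant depends on k.*

**Corollary 1.** *Under the Exponential Time Hypothesis, no algorithm with running time $2^{2^{o(d)}}\mathrm{poly}(n)$ has a ratio bounded by an absolute constant.*

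The reductions use coincident points. If distinct points are required, a small perturbation gives up integrality but changes the gaps by arbitrarily little.

### 3.1 The Plane

*Proof of Theorem 1.* We reduce from planar 3SAT [12]. After eliminating unit clauses and variables that occur once, replace each variable by one copy per occurrence. Join the copies by a cycle of implications, in their planar order. Every variable now occurs three times, with both signs. By renaming, assume that it occurs twice positively and once negatively. Every clause has two or three literals.

The incidence graph is planar with maximum degree 3. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [18]. Scale this drawing by 8.

A lattice point of the drawing is a *store* if both its coordinates are even, and a *request* otherwise. Thus the vertices are stores, and stores alternate with requests along each edge. A store of *capacity* s holds s data points. A request of *demand* s holds k − s data points. We choose these values as follows.

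- A three-literal clause has capacity 2k − 2. All other stores have capacity k.
- On each positive edge, the request next to the variable has demand 1. All other requests on the drawing have demand k − 1.
- Each variable, and the first store after it on each of its positive edges, receives an extra request of demand 1 at an unoccupied lattice neighbor. Because of the scaling, an extra request is adjacent to no other store.

We claim that OPT ≤ 1 if and only if every request can be assigned to an adjacent store without exceeding any capacity. By parity, a cluster of size at most 1 occupies either one location, or a request and an adjacent store. So a cluster that meets a request of demand s takes at least s points from one adjacent store, and meets no other request. This gives an assignment.

Conversely, given an assignment, complete each request to k points from its store. The unused points of a store join one of its clusters, or form their own cluster if the store serves no request. This proves the claim.

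The assignment of the extra requests is forced. Since k ≥ 3, the remaining capacities have the following effects.

- A store in the interior of an edge can take either of its two requests, but not both.
- A variable can take its negative request, or both its positive requests, but not requests of both signs.
- A clause can take all but any one of its requests, but not all of them.

An edge has one more request than it has interior stores. So one of its ends must take a request, and either end suffices.

Given a satisfying assignment, let the variables serve the edges of true literals and let the clauses serve the others. In the other direction, each clause leaves some edge to its variable, and each variable serves edges of only one sign. Making those literals true satisfies the formula. Finally, OPT is an integer, so OPT > 1 means OPT ≥ 2. ∎

### 3.2 A Set Cover Problem

Theorem 2 starts from a version of set cover in which a positive instance splits into disjoint covers. The next lemma combines ideas of Lund and Yannakakis [13] and Feige et al. [8]. We prove it to obtain the parameters we need. Sets with different indices are regarded as distinct.

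**Lemma 1.** *For every fixed positive integer L there is an integer Δ = 2^{O(L)} for which the following problem is NP-hard. We are given a family 𝒜 of N subsets of a set Ω, and an integer t ≤ Δ dividing N. Each set has at most Δ elements, and each element lies in at least one and at most Δ sets. We must distinguish:*

- *YES: 𝒜 can be partitioned into t covers of Ω.*
- *NO: every cover of Ω has more than LN/t sets.*

*Proof.* For some η > 0, it is NP-hard to tell whether a 5-regular graph is 3-colorable or every 3-coloring violates at least an η fraction of its edges [8, Proposition 15].

Consider the following two-prover game. The first prover receives a tuple u of ℓ independent random edges. It answers with a proper coloring of each edge separately, so it has t = 6^ℓ possible answers. The second prover receives a tuple v consisting of a random endpoint of each edge, and colors these endpoints. We call such u and v *neighbors*, and this relation is biregular. The provers win if the first answer a restricts to the second. Write π_{uv}(a) for this restriction.

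By parallel repetition [16], in the negative case the provers win with probability at most 2^{−γℓ}, for an absolute constant γ > 0. In the positive case, permuting the three colors separately in each of the ℓ coordinates gives t perfect strategies. Each answer to each u is used by exactly one of them. Both facts are stated in [3, Section 2]. Choose ℓ = O(log 2L) with 2^{−γℓ} < 1/(32L²).

Fix a family Φ of 0/1 functions on the second prover's answers with the following property. For all disjoint sets X, Y of at most 4L answers each, some φ ∈ Φ is 0 on X and 1 on Y. There are at most 4^{8Lℓ} such pairs, and a random function serves a given pair with probability at least 2^{−8L}. So by the union bound, 16Lℓ·2^{8L} functions suffice.

Let Ω consist of all (u, v, u′, φ), where u and u′ are neighbors of v and φ ∈ Φ. For each u and each answer a, create the set

$$A_{u,a}=\{(u,v,u',\varphi):\varphi(\pi_{uv}(a))=1\}\ \cup\ \{(u',v,u,\varphi):\varphi(\pi_{uv}(a))=0\}.$$

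Each set has at most 2·10^ℓ|Φ| elements, and each element lies in between 1 and 2t sets. So we can take Δ = 2^{O(L)}. Every perfect strategy selects a cover, which proves the YES case.

Now take a cover with at most LN/t sets, and let Λ(u) be the set of answers a for which it contains A_{u,a}. There are N/t questions u, so |Λ(u)| ≤ 4L for at least three quarters of them. Choose a random v and two independent random neighbors u, u′. With probability at least 1/2, both lists have at most 4L answers.

In that event, X = π_{uv}(Λ(u)) meets Y = π_{u′v}(Λ(u′)). Otherwise some φ is 0 on X and 1 on Y, and (u, v, u′, φ) is uncovered.

Let the first prover answer at random from Λ(u). Let the second pick a random neighbor u′ and restrict a random member of Λ(u′). For an empty list they answer arbitrarily. They win with probability at least 1/(32L²), which is impossible in the negative case. ∎

### 3.3 Blocks and Slices

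We identify a 0/1 vector with the set of coordinates where it equals 1. The size of a cluster is then the cardinality of its union minus that of its intersection.

Giving each element of Ω its own coordinate would not work. The size of a cluster would only count its elements, regardless of how many sets are needed to cover them. We use a product construction in which points of a common set share many coordinates.

Fix an integer G ≥ 2 and take an instance of Lemma 1 with L = 8G + 2. Define the constants

$$h=8G\Delta,\qquad R=2G^3\Delta h^4,\qquad W=h^R .$$

Pad each A ∈ 𝒜 with new private symbols to a set Â of exactly h symbols. Two distinct padded sets share at most Δ symbols. Let Σ be the set of all symbols. The coordinates of our dataset are the members of Σ^R.

**Definition 2 (Block and Slice).** A **block** is a product Â₁ × ⋯ × Â_R of padded sets. A **slice** of **direction** i is a product whose i-th factor is {e} for some e ∈ Ω, and whose other R − 1 factors are padded sets.

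A block has W coordinates and a slice has W/h. A slice of direction i lies in a block exactly when their factors agree outside position i and e ∈ A_i. Hence every slice lies in at least one block and in at most Δ blocks.

**Lemma 2.** *The union of a distinct products, each of r padded sets, has at least h^r√a members.*

*Proof.* We use induction on r, the case r = 0 being trivial. Group the products by their first factor, and let a₁ ≥ a₂ ≥ ⋯ be the group cardinalities. In the first group, use all h symbols of the first factor. In each other group, use only its private symbols, of which there are at least h/2. The resulting parts of the union are disjoint. So the union has at least $h^r\big(\sqrt{a_1}+\tfrac12\sum_{j\ge2}\sqrt{a_j}\big)$ members. The square of the bracket is at least $a_1+\sum_{j\ge2}\sqrt{a_1a_j}\ge a$. ∎

The next lemma is the main step. It says that a few blocks account for all but a bounded number of the slices inside any small set of coordinates.

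**Lemma 3.** *Let U ⊆ Σ^R with |U| ≤ GW. Call a block **heavy** if at least half of it lies in U. Call a slice **stray** if it lies in U but in no heavy block. Then there are fewer than 4G heavy blocks and at most R stray slices.*

*Proof.* Two distinct blocks share at most ΔW/h coordinates. If there were 4G heavy blocks, inclusion–exclusion would give

$$|U|>4G\cdot W/2-8G^2\Delta W/h=GW.$$

This proves the first claim. We bound the stray slices in four steps.

(i) *A block that is not heavy contains fewer than h of the slices lying in U.* Suppose it contains m_i such slices of direction i. The fraction of the block that they miss is ∏(1 − m_i/h) ≤ exp(−∑m_i/h). This is below 1/2 if ∑m_i ≥ h.

(ii) *If slices in U have distinct directions and no two lie in a common block, then there are fewer than 2Gh of them.* Take two that intersect, with directions i and i′. Their intersection is a product whose factors at i and i′ are singletons. If their other factors all agreed, the two slices would lie in a common block. So a third factor of the intersection has at most Δ symbols, and the intersection has at most ΔW/h³ coordinates. The union of 2Gh such slices would therefore have more than

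$$2Gh\cdot W/h-2G^2h^2\cdot\Delta W/h^3=2GW-GW/4$$

coordinates, which exceeds |U|.

(iii) *At most 2GΔh² directions have a stray slice.* Choose one stray slice in each such direction. Among these, take a maximal subfamily in which no two lie in a common block. By (ii), it has fewer than 2Gh members. Every chosen slice lies in a block containing a member. Each member lies in at most Δ blocks, and none of them is heavy. Now apply (i).

(iv) *At most (Gh)² slices of any one direction lie in U.* Let a_e of them have singleton factor {e}. By Lemma 2, these cover at least (W/h)√a_e coordinates. Slices of this direction with different e are disjoint. Hence ∑√a_e ≤ Gh, and so ∑a_e ≤ (Gh)².

The product of the bounds in (iii) and (iv) is R. ∎

### 3.4 The Reduction

Let k ≥ RΔ² and K = N^R/t. The dataset consists of all slices, together with kK copies of the zero vector. Since R is a constant, it can be built in polynomial time.

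**Lemma 4.** *In the YES case OPT ≤ W. In the NO case OPT > (G − 1)W.*

*Proof.* In the YES case, number the t covers by the residues modulo t. Color each block by the sum, modulo t, of the numbers of its factors. Every slice lies in a block of every color, because each of the t covers has a set containing its element e.

Some color has at most K blocks. Create one cluster for each block of that color, and give it at least k zero vectors, using them all. Put each slice into the cluster of a block that contains it. Every cluster has size at most W.

For the NO case, suppose that some k-AP has MAXSIZE at most (G − 1)W. The number of slices is

$$RN^{R-1}|\Omega|\le R\Delta N^R=R\Delta tK\le kK,$$

so there are at most 2K clusters. Let U_C be the union of the members of a cluster C. Their intersection has at most W/h coordinates, so |U_C| ≤ GW. Apply Lemma 3 to every U_C. In total, at most 8GK blocks are heavy for some cluster, and at most 2KR slices are stray for their own cluster.

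A *line* is a choice of a direction i and of a padded set for every position other than i. There are RN^{R−1} lines. A line carries one block for each A ∈ 𝒜 and one slice for each e ∈ Ω. Each block is on R lines, and each slice is on one.

Every line yields a cover of Ω. Take each A whose block on the line is heavy for some cluster. Then, for each e whose slice on the line is stray for its own cluster, add one set containing e. The average number of sets in these covers is at most

$$\frac{8GK\cdot R+2KR}{RN^{R-1}}=(8G+2)\frac Nt=\frac{LN}{t}.$$

This contradicts the NO case. ∎

*Proof of Theorem 2.* We have RΔ² = 2^{O(G)}. So for every large k we can take G = Ω(log k), and Lemma 4 gives a gap of G − 1. It remains to reduce the dimension D = |Σ|^R. We do this with a superimposed code in the manner of Kautz and Singleton [11].

Let q = 2kW, $b=4^{q^2}$ and m = ⌈log₂ D⌉. A word of [b]^m agrees in more than m/q² positions with at most $2^m b^{\,m-m/q^2}=b^m/2^m$ words. So we can greedily give each old coordinate y a word z(y), such that any two of these words agree in at most m/q² positions. This takes time polynomial in D. Replace each point x by

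$$\{(j,z_j(y)) : y\in x,\ 1\le j\le m\}\ \subseteq\ [m]\times[b].$$

Consider a cluster C of at most 2k − 1 points. Its union has at most q old coordinates. For each j, the b new coordinates with first entry j contribute at most w(C) to the new size. Indeed, each is the OR of its own class of old coordinates, and can vary on C only if one of those varies.

The contribution equals w(C) whenever z_j is injective on the union. This fails for at most $\binom q2 m/q^2\le m/2$ values of j. By (F1), the new optimum lies between m·OPT/2 and m·OPT, so a gap of (G − 1)/2 remains.

Finally, D ≤ (hN)^R = WtK ≤ Wtn. Thus the new dimension bm is O(log n). ∎

*Proof of Corollary 1.* Fix k so large that c log k exceeds the ratio. The reduction maps a 3SAT formula of length s to an instance with n = s^{O(1)} and d = O(log s). The algorithm would then decide the formula in time $2^{s^{o(1)}}$. ∎

## 4 The SAM and CAM Algorithms

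This section matches the two lower bounds. The case OPT = 0 is solved by grouping coincident points, so assume OPT > 0.

Both algorithms receive a guess T, and we analyze the run with T = OPT. By (F1), there are n^{O(k)} candidates for OPT. In the plane there are O(n⁴), because four points determine an MBR. We try all candidates, discard the runs that fail, and return the best partition.

A set is **admissible** if it has between k and 2k − 1 points and size at most T.

### 4.1 The SAM Algorithm

The **Strip-And-Match (SAM)** algorithm (Figure 1) works in the plane. A **packing** is a family of disjoint subsets of S, each with at least k points and size at most T.

SAM cuts the plane into strips (Step 1) and covers each strip by a packing, which may borrow points from the adjacent strips (Step 2). These packings combine into two packings that together cover S (Step 3). A bipartite matching then resolves all conflicts between the two (Steps 4 and 5).

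> **Algorithm SAM**
>
> **Input:** A planar dataset S and a guess T. **Return:** A k-AP.
>
> 1. Let S_i be the set of points whose first coordinate is in [2iT, 2(i+1)T).
> 2. For each nonempty S_i, find a packing that covers S_i and whose sets all meet S_i.
> 3. Let P₀ be the union of the packings with even i, and P₁ the union of those with odd i.
> 4. Join a set of P₀ to a set of P₁ if they share a point. Find a maximum matching M and a minimum vertex cover Q of this bipartite graph.
> 5. Start a cluster from each set outside Q. For each remaining point, choose a set of Q that contains it, and add the point to the cluster of that set's partner in M.

**Figure 1. The SAM Algorithm.**

**Theorem 3.** *In the plane, OPT-k-AP has a polynomial-time algorithm with ratio 2 for every fixed k. If k is part of the input, it has a polynomial-time algorithm with ratio 2 + ε for every fixed ε > 0.*

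**Lemma 5.** *If Step 2 succeeds, SAM returns a k-AP with MAXSIZE at most 2T.*

*Proof.* The sets chosen for S_i have first coordinates in [(2i−1)T, (2i+3)T). These intervals are disjoint for different i of the same parity. So P₀ and P₁ are packings, and together they cover S.

By König's theorem |M| = |Q|. Hence M pairs every set of Q with its own set outside Q. The sets outside Q are pairwise disjoint, since no edge joins two of them. So Step 5 produces a partition whose clusters have at least k points. Each cluster lies in one set or in the union of two intersecting sets. By (F2), its size is at most 2T. ∎

**Lemma 6.** *Let T ≥ OPT. Step 2 can be carried out in polynomial time if either (a) k is fixed, or (b) the coordinates are integers and T is a fixed integer.*

*Proof.* Fix a strip. In both cases we reduce the task to choosing one of polynomially many *options* for each row, subject to *tests* that involve a bounded number of consecutive rows. Only rows that contain a point of S need options and tests. Dynamic programming from the bottom row upward solves such a problem in polynomial time.

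(a) Divide the plane into half-open square cells of side T/2, so that the strip consists of four columns. Any subset of a cell has size at most T. Call a cluster *crossing* if it meets more than one cell. Among the partitions of S into admissible sets, take one with the fewest crossing clusters.

No k of its crossing clusters can have identical point counts in all cells. Otherwise their union has a multiple of k points in each cell, and could be regrouped within the cells. Also, each cluster fits in a 3 × 3 array of cells. So for each row of cells, at most 6k(2k)⁹ crossing clusters meet S_i and have that row as their lowest.

An option for a row is a list of at most that many admissible sets, each meeting S_i and having that row as its lowest. The test for a row has two parts:

- The listed sets that meet the row are pairwise disjoint.
- Each cell of the strip in this row has either no points or at least k points outside the listed sets.

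Each test involves three consecutive rows, and the partition above passes all tests. Conversely, any choice that passes gives the required packing: take the listed sets, together with the nonempty remainders of the cells of the strip.

(b) Take a k-AP with MAXSIZE at most T, and merge clusters that have the same MBR. For each lattice row, only a bounded number of lattice rectangles of size at most T meet the strip and have their bottom side in that row.

An option specifies, for each such rectangle, either no cluster or the number of points that its cluster takes from each occupied location in the rectangle. A cluster must take at least k points, including one from the strip. The test for a row is that no location gives more points than it has, and that locations in the strip give all their points.

Each test involves T + 1 consecutive rows. The clusters of the merged partition that meet S_i pass all tests, and any choice that passes describes the required packing. ∎

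*Proof of Theorem 3.* For fixed k, apply Lemmas 5 and 6(a) with T = OPT.

For general k, let m = ⌈6/ε⌉ and δ = T/m, and round all coordinates down to multiples of δ. This changes the size of any set by at most 2δ. In units of δ, the rounded instance is integral and has optimum at most m + 2. By Lemmas 5 and 6(b), we can find a k-AP of it with MAXSIZE at most 2(m + 2). On the original points, its MAXSIZE is at most (2m + 6)δ ≤ (2 + ε)OPT. ∎

### 4.2 The CAM Algorithm

The **Cover-And-Match (CAM)** algorithm (Figure 2) works in any dimension. It greedily splits S into *pieces*, which have small size but may have too few points (Step 1). Separately, it builds disjoint *cores* of at least k points (Steps 2 and 3). It then attaches O(log k) nearby pieces to each core (Steps 4 and 5). Let H = 1 + 1/2 + ⋯ + 1/(2k−1).

> **Algorithm CAM**
>
> **Input:** A dataset S and a guess T. **Return:** A k-AP.
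>
> 1. Until S is covered, pick an admissible set with the most uncovered points. The newly covered points form a piece.
> 2. Pick a maximal family of disjoint admissible sets of exactly k points (*large seeds*). From the remaining points, pick a maximal family of disjoint sets of ⌈k/2⌉ points, each contained in an admissible set (*small seeds*).
> 3. For each small seed, choose an admissible set containing it, and attach the seed to a large seed that this set meets. Pair up the small seeds attached to each large seed. Each pair is a core. The large seed, with the unpaired small seed if there is one, is also a core.
> 4. By bipartite matching, assign every piece to a core at distance at most T, with at most ⌈4H⌉ pieces per core.
> 5. Start a cluster from each core. Add each point outside the cores to the cluster to which its piece is assigned.

**Figure 2. The CAM Algorithm.**

**Theorem 4.** *In any dimension, CAM has ratio at most 8H + 5 = 8 ln k + O(1). It runs in time n^{O(k)} times a polynomial in the input length.*

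*Proof.* The time is dominated by listing and scanning the admissible sets. Fix an optimal partition into admissible sets. Its existence shows that Step 1 covers S.

*The cores.* By maximality, every admissible set meets a large seed, so Step 3 is well defined. Each core has between k and 2k points. It lies in the union of a large seed and at most two admissible sets that meet this seed. By (F2), its size is at most 3T.

By maximality of the small seeds, an admissible set has fewer than k/2 points outside the cores. So it has more than k/2 points inside them. Therefore any j optimal clusters together meet at least j/4 cores.

*The pieces.* Give each point of a piece F the price 1/|F|, as in the usual analysis of greedy covering [4]. If an optimal cluster has j uncovered points when F is chosen, then |F| ≥ j. So the total price of an optimal cluster is at most H. Every piece has total price 1. Therefore any p pieces together meet at least p/H optimal clusters.

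*The assignment.* These optimal clusters in turn meet at least p/(4H) cores. By (F2), each of those cores is within distance T of one of the p pieces. Hall's theorem, applied with ⌈4H⌉ copies of every core, shows that Step 4 succeeds.

By (F2), each assigned piece increases the size of its cluster by at most 2T. Hence MAXSIZE is at most 3T + 2⌈4H⌉T ≤ (8H + 5)T. ∎

## 5 Related Work and Conclusions

The problem, the 5/4 lower bound and the ratio 6d are due to Du et al. [6], who also reduce from planar 3SAT. Clustering with a lower bound on cardinality has been studied for the radius in general metrics [1], and for the diameter, including hardness in the Euclidean plane [19]. The paper [5] also generalizes planar points to rectangles, but minimizes the largest number of points in a rectangle.

For the *total* information loss, greedy set cover gives ratio O(k log k) [14] and, with refinements, O(log k) [9, 15]. The suppression version is APX-hard [2]. Those upper bounds control a sum over clusters, and do not bound the largest cluster. CAM obtains such a bound by turning the greedy prices into Hall's condition.

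Several of our tools are standard. The requests in Theorem 1 resemble the jobs in the hardness proof for graph balancing [7]. Decomposition into strips goes back to Hochbaum and Maass [10], and logarithmic hardness of set cover with bounded sets appears in [17]. To our knowledge, the block-and-slice reduction and the use of König's theorem to merge two packings are new for this problem. We know of no earlier published lower bound for MAXSIZE that grows with k.

Unless P = NP, the best polynomial-time ratio for fixed k ≥ 3 is thus 2 in the plane and Θ(log k) in unrestricted dimension. Our running times have large exponents, so the algorithms locate these thresholds without competing in speed with the O(dn²) algorithm of [6]. Two questions are left open. One is whether ratio 2 + ε is achievable in every fixed dimension d ≥ 3. The other is the best constant in front of log k.
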